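# HOW OFTEN CAN AN EXPERT BE RIGHT? SHARP LIMITS ON HUMAN–OBJECTIVE RANK AGREEMENT IN BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trust-aware Bayesian optimization (BO) certifies an expert by predicting that the expert's rank of the next query will equal the rank of its noisy observation. We ask how often this event can occur, and whether better experts can make it occur more often. Under Gaussian noise of standard deviation $\sigma$, for objectives of range $B$, the largest expected number of agreements in $T$ adaptive queries is $(c_*+o(1))\sqrt{B/\sigma}\,(\log T)^{9/4}$, with an explicit constant $c_*\approx0.2178$. An expert whose utility is unrelated to the objective attains this value. A perfect expert does not: its optimum is asymptotic to $(\log T)^2\log_2\log\log T$. If the optimizer must have polynomially sublinear regret, the optimum is asymptotic to $\frac12(\log T)^2$ for perfect, unrelated and reversed experts alike. The proofs use a potential inequality, with sharp constant, for the largest share that a new Gaussian density can take of all those sampled so far.

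## 1 INTRODUCTION

Human-augmented BO uses expert judgement to reduce the number of costly evaluations. Since experts make mistakes, these methods limit the expert's influence (Hvarfner et al., 2022; Adachi et al., 2024; Xu et al., 2024), and recent work lets that influence depend on location (Haltia et al., 2026; Anonymous, 2026).

Anonymous (2026) derives local trust from two sequential ranks. The first places the new query among earlier queries by the expert's utility. The second places the new observation among earlier observations. Trust is granted when a conformal prediction set for the second rank contains only the first. The accompanying calibration theorem limits how often trust is high while the ranks differ.

A rule that never grants trust also meets that guarantee. Its value therefore depends on the complementary question: **how often can the two ranks agree?** One might expect a perfect expert to set the benchmark. However, the optimizer chooses both the mean of each observation and the expert's forecast, so the classical theory of sequential ranks does not apply. We show that the perfect expert is not the benchmark.

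**Our contributions.** (1) We determine the largest possible expected agreement count, including its leading constant. Its order, $(\log T)^{9/4}$, is attained whenever utility and objective can be varied independently in some region. (2) We determine the optimum for a perfect expert, again with its constant, and find that it has strictly smaller order. (3) We show that a polynomial regret guarantee removes the dependence on expert quality at leading order. The upper bounds cover every querying policy, and so constrain every trust rule based on exact rank agreement.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Conformal calibration in Bayesian optimization

Localized online conformal methods control long-run miscoverage through an input-dependent threshold (Zecchin & Simeone, 2024). Kim et al. (2024) use them to calibrate a BO surrogate. Anonymous (2026) applies them to ranks, and we take our two ranks from that work. These guarantees do not say how often a singleton prediction can be correct.

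### 2.2 Sequential ranks and potential arguments

**Identically distributed observations.** Sequential ranks of an i.i.d. continuous sample are independent and uniform (Rényi, 1962). A forecaster who sees only past ranks is therefore right about $\log T$ times. One who sees the values can choose the largest of $t$ spacings, whose expected probability is $t^{-1}\sum_{j\le t}j^{-1}$ (see Holst, 1980). This gives about $\frac12(\log T)^2$ successes and is the closest earlier result we know. Diaconis & Graham (1981) study analogous guessing problems for cards.

**Unequal means.** Ballerini & Resnick (1985) study records under a linear trend, and Hall & Miller (2010) study which positions of a noisy ranking are correct. In neither case are the means controlled adaptively.

**Potential arguments.** At a fixed point, the ratios of each new density to the running sum of densities have a logarithmic total. This underlies the coverability analysis of Xie et al. (2023). We need a bound when the point changes at every round. Our matching lower bound uses the Laplace calculation familiar from normalized maximum likelihood (Shtarkov, 1987; Rissanen, 1996).

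## 3 PROBLEM FORMULATION

Let $f:\mathcal X\to\mathbb R$ be the objective and $h:\mathcal X\to\mathbb R$ the expert's utility, written $\mu_\pi$ by Anonymous (2026). At round $t$, a policy chooses $x_t$ from the history and an independent random seed. It observes $y_t=f(x_t)+\sigma\varepsilon_t$, where the $\varepsilon_t$ are independent standard Gaussians. The policy may depend on $f$, $h$, $\sigma$ and $T$.

**Agreement capacity.** Define
$$\hat r_t=\#\{s<t:h(x_s)<h(x_t)\},\qquad r_t=\#\{s<t:y_s<y_t\},$$
$$N_T=\sum_{t=1}^T\mathbf 1\{r_t=\hat r_t\},\qquad A_T=\sup_{\text{policies}}\mathbb E N_T .$$
Some bounds hold for *arbitrary forecasts*, meaning that $\hat r_t$ is any rank chosen before $y_t$ is seen. This includes utilities that are updated during optimization.

**Expert quality.** An expert is *perfect* if $h$ is a strictly increasing function of $f$. We write
$$B=\max f-\min f,\qquad b=\max\{f(x)-f(x'):h(x)=h(x')\}.$$
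Thus $b$ is the largest objective difference to which the expert is indifferent. The *joint range* is $\mathcal G=\{(f(x),h(x)):x\in\mathcal X\}$.

**Notation.** The standard Gaussian density is $\varphi$, and $R_t=\sum_{s\le t}(\max f-f(x_s))$ is the cumulative regret. We put $\ell=\log T$ and $L=\sqrt{2\ell}$. Limits are taken as $T\to\infty$ with the instance fixed.

## 4 METHODOLOGY

We first outline the argument for $\sigma=1$, writing $m_t=f(x_t)$, and then state the results.

### 4.1 From rank agreement to density shares

A rank forecast selects one gap between earlier observations. Near a level $z$, the expected number of observations per unit length is roughly $te^{-z^2/2}$. The widest gap there would therefore have been expected to hold about $(\log t-z^2/2)_+$ of them. The probability of hitting it is about this number times the *density share*
$$u_t(z)=\frac{\varphi(z-m_t)}{\sum_{s\le t}\varphi(z-m_s)}.$$
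For equal means the share is $1/t$. A rarely used mean can have a much larger share in the tails.

### 4.2 Controlling the share at a moving level

Telescoping $\sum_t u_t(z)$ separately on a grid of $O(L)$ levels gives the order $(\log T)^{5/2}$. We instead convolve the past means with a log-concave kernel and integrate the logarithm of the result. This potential replaces $L$ by $\sqrt L$, and a suitable kernel gives the exact constant.

A perfect expert faces a further restriction. It can forecast an upper-tail gap only when $m_t$ is at least as large as nearly all earlier means. Its share at $z$ is then essentially bounded by its share at a level of order $z^2$, so a doubly exponential grid suffices.

### 4.3 Theoretical analysis

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, $f$ and $h$ are continuous, and $B,\sigma>0$.

This assumption is in force throughout. Let
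$$c_*=\frac{2^{17/4}}{9\sqrt{30\pi}}\approx0.2178 .$$

**Theorem 4.1 (General experts).**

*(i) Every expert satisfies*
$$A_T\le\Big(c_*\sqrt{\min\{B,2b\}/\sigma}+o(1)\Big)(\log T)^{9/4}.$$
*With $B$ in place of the minimum, the bound holds for arbitrary forecasts.*

*(ii) Suppose that $\mathcal G$ contains nonempty open rectangles $M_-\times V_-$ and $M_+\times V_+$, where the interval $M_-$ lies to the left of $M_+$ and $V_-$ lies to the left of $V_+$. Then*
$$A_T\ge\Big(c_*\frac{\sqrt{|M_-|}+\sqrt{|M_+|}}{\sqrt{2\sigma}}-o(1)\Big)(\log T)^{9/4}.$$

Appendix A.2 contains the proof. The lower-left and upper-right quarters of any rectangle in $\mathcal G$ satisfy (ii). Hence $A_T=\Theta((\log T)^{9/4})$ whenever $\mathcal G$ has an interior point. Section 5 shows that the constant in (i) is attained for every $0<b\le B$.

**Theorem 4.2 (Perfect experts).** *Every perfect expert satisfies*
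$$A_T=(1+o(1))(\log T)^2\log_2\log\log T .$$

Appendix A.3 contains the proof. The leading term depends on neither the objective nor the noise level. It is smaller than the capacity of every expert in Theorem 4.1(ii) by a factor tending to infinity.

**Theorem 4.3 (Low-regret optimizers).** *Fix $C>0$ and $\gamma\in(0,1)$, and consider policies with $\mathbb ER_t\le Ct^{1-\gamma}$ for all $t\le T$. For arbitrary forecasts,*
$$\mathbb EN_T\le\big(\tfrac12+o(1)\big)(\log T)^2 .$$
*If $f$ has a maximizer such that $h$ is nonconstant on each of its neighborhoods, some such policy attains equality with the ranks induced by $h$.*

Appendix A.4 contains the proof. The last condition holds for both $h=f$ and $h=-f$, at any relative boundary point of the set of maximizers.

**Remark (Trust certificates).** For any trust score $\omega_t$ and threshold $\tau$,
$$0\le\frac1T\sum_{t\le T}\mathbf 1\{\omega_t(x_t)\ge\tau\}-\frac1T\sum_{t\le T}\mathbf 1\{\omega_t(x_t)\ge\tau,\ r_t\ne\hat r_t\}\le\frac{N_T}{T}.$$
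The second average is the one controlled by the calibration theorem of Anonymous (2026). Up to an expected error $O((\log T)^{9/4}/T)$, that theorem therefore bounds how often high trust is granted at all. If high trust is granted in a positive fraction of rounds, almost all the certified ranks are wrong, even for a perfect expert.

## 5 EXAMPLES

The following examples are analytical. We report no experiments.

**Additive error.** Let $\mathcal X=[0,B]\times[0,1]$, $f(x)=x^{(1)}$ and $h(x)=x^{(1)}+bx^{(2)}$, where $0<b\le B$. This $b$ agrees with the one in Section 3. For $0<a<\min\{b,B/2\}$, the joint range contains
$$(0,a)\times(a,b)\quad\text{and}\quad(B-a,B)\times(B,B-a+b).$$
Letting $a$ increase to its limit, Theorem 4.1 gives
$$A_T\sim c_*\sqrt{\min\{B,2b\}/\sigma}\,(\log T)^{9/4}.$$
The capacity increases with the expert's error until $b=B/2$. The unrelated expert $h(x)=x^{(2)}$ attains the overall maximum.

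**Spatially varying reliability.** Anonymous (2026) emulates experts by multiplying the normalized objective by a varying coefficient. Consider $h=af$ with $a,f\in C^1$. If $f\ne0$ and $\nabla a,\nabla f$ are linearly independent at one interior point, then $(f,h)$ is a submersion there. The capacity then has order $(\log T)^{9/4}$, which exceeds the order for a constant positive coefficient.

## 6 CONCLUSION

We determined how often an expert can match the rank of a noisy observation. The count is polylogarithmic, and its best attainable value does not reward expertise. These are asymptotic statements at fixed positive noise, so they do not preclude useful agreement in short, nearly noiseless runs. The lower-bound policies know the instance and serve to establish sharpness. We have not determined the exact asymptotics for every individual imperfect expert.

## A PROOF

### A.1 Conventions and lemmas

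After shifting and scaling, assume $\sigma=1$ and $f(\mathcal X)=[-B/2,B/2]$. Take $T$ large, and put $I=[-2L,2L]$ and $Q=\lceil e^{(B+1)L}\rceil$. For $z\in I$ and $|m|,|m'|\le B/2$,
$$Q^{-1}\le\frac{\varphi(z-m)}{\varphi(z)}\le Q,\qquad \frac{\varphi(z-m)}{\varphi(z-m')}\le e^{B|z|+B^2/8}\le Q^2. \tag{1}$$
In particular, $u_t(z)\le e^{B|z|+B^2/8}/t\le Q^2/t$. At round $t$, an interval is *empty* if it contains none of $y_1,\dots,y_{t-1}$. All error terms are uniform over policies.

**Lemma A.1 (Reduction).** *There is a constant $K=K(B)$ with the following property. For any policy and arbitrary forecasts, there are random points $z_t\in I$ and a random set $\mathcal R\subset\{2,\dots,T\}$ such that*
$$\mathbb EN_T\le K+\mathbb E\sum_{t\in\mathcal R}w_tu_t(z_t),\qquad w_t=(\log t-z_t^2/2)_++KL. \tag{2}$$
*If the forecasts are induced by $h$, every $t\in\mathcal R$ with $z_t>0$ satisfies*
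$$\#\{s<t:h(x_s)>h(x_t)\}\le Kte^{-z_t^2/4}+KL. \tag{3}$$
*For $z_t<0$, the same bound holds for the number of strictly smaller utilities.*

*Proof.* Fix $t\ge2$. Let $G$ be the intersection of $I$ with the closed interval between the $\hat r_t$-th and $(\hat r_t+1)$-th smallest earlier observations, using $\pm\infty$ at the ends. Let $z_t$ be the least maximizer of $u_t$ on $G$, or $0$ if $G=\varnothing$. Write
$$\Lambda_n(J)=\sum_{s\le n}\int_J\varphi(z-m_s)\,dz.$$
The conditional probability of agreement is at most $p_t+1/T$, where
$$p_t=\int_G\varphi(z-m_t)\,dz\le\min\{1,\ u_t(z_t)\Lambda_t(G)\}.$$

For a fixed interval $J$, the process $\mathbf 1\{y_1,\dots,y_n\notin J\}e^{\Lambda_n(J)}$ is a supermartingale, because $(1-p)e^p\le1$. Therefore
$$\Pr(J\text{ is empty and }\Lambda_{t-1}(J)>\eta)\le e^{-\eta}. \tag{4}$$

Divide $\mathbb R$ into $tQ$ consecutive cells of equal standard Gaussian mass. Almost surely the observations are distinct and avoid the cell endpoints. By (1), the part of any cell within $I$ has $\Lambda_{t-1}$-mass at most $1$. A cell contained in $I$ has mass at least $1/(2Q^2)$.

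A *run* is a union of at most $Q^3$ consecutive cells contained in $I$. Its *depth* is one plus the smaller of the numbers of cells to its left and right. There are at most $2Q^3$ runs of each depth. Let $\mathcal E(\eta)$ be the event that every empty run satisfies $\Lambda_{t-1}(J)\le\log\operatorname{depth}(J)+\eta$. By (4),
$$\Pr(\mathcal E(\eta)^c)\le2Q^3(1+\log(tQ))e^{-\eta}\le Q^4e^{-\eta}.$$

Suppose that $\mathcal E(\eta)$ holds with $0\le\eta\le L^2$. A run of $Q^3$ cells has mass at least $Q/2$ and so cannot be empty. Hence the cells contained in $G$, if any, form a single empty run, and the rest of $G$ lies in at most two cells. The Gaussian tail bound shows that this run has depth at most $2+tQe^{-z_t^2/2}$. Since round $t$ adds mass at most $1$,
$$\Lambda_t(G)\le(\log t-z_t^2/2)_++\log(3Q)+\eta+3. \tag{5}$$

Next, for integers $0\le j\le2L$, let $n_j=\#\{s<t:|y_s|\ge j\}$. Each conditional probability of $|y_s|\ge j$ is at most $C_Be^{-j^2/3}$ for a constant $C_B$. Thus $\mathbb Ee^{n_j}\le\exp(2C_Bte^{-j^2/3})$. Except with probability $Q^{-4}$,
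$$n_j\le2C_Bte^{-j^2/3}+5\log Q\quad\text{for all such }j. \tag{6}$$

Put $t$ in $\mathcal R$ when (6) and $\mathcal E(8\log Q)$ both hold. Then (5) gives $p_t\le w_tu_t(z_t)$ for a suitable $K$. If $z_t>0$, the $t-1-\hat r_t$ largest earlier observations are at least $z_t$. Their number bounds the left side of (3), so (6) with $j=\lfloor z_t\rfloor$ proves (3). The case $z_t<0$ uses the $\hat r_t$ smallest observations.

Finally, $\Pr(t\notin\mathcal R)\le2Q^{-4}$. On $\mathcal E(L^2)$, which fails with probability at most $1/T$, we have $p_t\le2L^2Q^2/t$. Therefore
$$\mathbb E[p_t\mathbf 1\{t\notin\mathcal R\}]\le\frac1T+\frac{4L^2}{Q^2t}.$$
These terms have a bounded sum, which proves (2). □

**Lemma A.2 (Potential inequality).** *Fix $a>0$ and a bounded function $g:[-3,3]\to[0,\infty)$ with finitely many discontinuities. Let $1\le t_0\le t_1\le T$ be integers. Let $\mathcal S$ be any set of rounds in $(t_0,t_1]$ whose means lie in an interval of length $a$. For all choices of $z_t\in I$,*
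$$\sum_{t\in\mathcal S}g(z_t/L)\,u_t(z_t)\le\sqrt{\frac{aL}{2\pi}}\,\|g\|_2\log\frac{t_1}{t_0}+o(L^{5/2}).$$
*The inequality is deterministic, and its error term depends only on $a$, $g$, $B$ and $T$.*

*Proof.* We may take $g$ positive and continuous. Indeed, such majorants approximate its $L^2$ norm, and $\log(t_1/t_0)\le L^2/2$.

Define $\chi(v)=a\|g\|_2^{-2}\int_{-3}^vg^2$, a $C^1$ diffeomorphism from $[-3,3]$ to $[0,a]$. Put
$$U(\xi)=\int_0^\xi\chi^{-1},\qquad\kappa(\xi)=e^{-LU(\xi)}\mathbf 1_{[0,a]}(\xi),\qquad Z(z)=\int\kappa(\xi)e^{z\xi}d\xi.$$
For $s\in\mathcal S$, the functions $\kappa_s(\xi)=e^{-m_s^2/2}\kappa(\xi-m_s)$ are supported in one interval $D$ of length $2a$, whose endpoints are bounded in terms of $a$ and $B$. With $e_s(z)=\varphi(z-m_s)/\varphi(z)$, they satisfy $\int\kappa_s(\xi)e^{z\xi}d\xi=Z(z)e_s(z)$.

Since $|U|\le3a$, there is a constant $C_1$ such that $e^{-C_1L}\int_De^{z\xi}d\xi\le Z(z)/Q$ on $I$. Set
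$$P_t(\xi)=t_0e^{-C_1L}+\sum_{s\in\mathcal S,\,s\le t}\kappa_s(\xi).$$
Using $e_s\ge1/Q$ for $s\le t_0$, we obtain
$$\int_DP_t(\xi)e^{z\xi}d\xi\le Z(z)\sum_{s\le t}e_s(z)\qquad(t\ge t_0,\ z\in I).$$
For $t\in\mathcal S$, Cauchy–Schwarz gives
$$e_t(z)\Big(\int\sqrt{\kappa(\xi)e^{z\xi}}\,d\xi\Big)^2=\Big(\int_D\sqrt{\kappa_t(\xi)e^{z\xi}}\,d\xi\Big)^2\le\int_D\frac{\kappa_t}{P_t}\,d\xi\int_DP_t(\xi)e^{z\xi}d\xi.$$
Thus $H(z)u_t(z)\le\int_D\kappa_t/P_t$, where
$$H(z)=Z(z)^{-1}\Big(\int\sqrt{\kappa(\xi)e^{z\xi}}\,d\xi\Big)^2.$$
Because $\kappa_t/P_t\le\log(P_t/P_{t-1})$, summation yields
$$\sum_{t\in\mathcal S}H(z_t)u_t(z_t)\le\int_D\log\frac{P_{t_1}}{P_{t_0}}\le2a\Big(\log\frac{t_1}{t_0}+O(L)\Big). \tag{7}$$

For $|v|\le2$, the concave function $v\xi-U(\xi)$ is maximized at $\chi(v)$, where its second derivative is $-1/\chi'(v)$. These maximizers lie in a compact subset of $(0,a)$. Laplace's method therefore gives, uniformly in $v$,
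$$H(Lv)\sim\frac{4\pi\chi'(v)/L}{\sqrt{2\pi\chi'(v)/L}}=\sqrt{\frac{8\pi a}{L}}\,\frac{g(v)}{\|g\|_2}.$$
Substitution into (7) proves the lemma. □

Let $t_*=\lfloor e^{L^{3/2}}\rfloor$, so that $w_t=O(L^{3/2})$ for $t\le t_*$. Taking $g=1$ and $a=B$ gives
$$\sum_{t=2}^Tu_t(z_t)=O(L^{5/2}),\qquad\sum_{t=2}^{t_*}w_tu_t(z_t)=o(\ell^2). \tag{8}$$

**Lemma A.3 (Existence of a gap).** *Fix $\epsilon\in(0,1)$ and let $t\le T$. Suppose that $y_1,\dots,y_{t-1}$ are independent, each with a law that is a mixture of the laws $\mathcal N(m,1)$, $|m|\le B/2$. Let $\lambda$ be the sum of their densities, and let $z$ satisfy $W:=\log t-z^2/2\ge\epsilon\ell$.*

*With probability $1-o(1)$, the window $[z-L^{-2},z+L^{-2}]$ contains an empty interval of length $(1-\epsilon)W/\lambda(z)$. For $|m|\le B/2$, its probability under $\mathcal N(m,1)$ is*
$$(1-\epsilon+o(1))\,W\,\frac{\varphi(z-m)}{\lambda(z)}.$$
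*Both estimates are uniform in $t$, $z$, $m$ and the mixtures.*

*Proof.* We have $|z|\le L$, so each density varies by a factor $1+O(1/L)$ on the window. This gives the displayed probability.

By (1), $\lambda(z)=e^{W+O(L)}$. The window thus holds $e^{W+O(L)}$ disjoint intervals of the stated length, and that length tends to zero. Each interval is empty with probability $e^{-(1-\epsilon+o(1))W}$, so the expected number of empty ones tends to infinity.

Their indicators have nonpositive covariances, since $1-p-p'\le(1-p)(1-p')$ for each observation. The variance of their sum is therefore at most its mean. Chebyshev's inequality completes the proof. □

**Aiming at a gap.** Suppose that $n$ earlier utilities are distinct points of an open interval $V$, another $n'$ lie above $V$, and the rest lie below. A new utility in $V$, distinct from all earlier ones, can be chosen with any number in $\{n',\dots,n'+n\}$ of earlier utilities above it.

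If this range contains the number of observations above an empty interval, we can *aim* at that interval: agreement occurs whenever $y_t$ falls in it. In the policies below, a round that cannot aim takes any unused utility in its prescribed interval. Queries with prescribed values are chosen measurably by taking the lexicographically first point of the corresponding compact set.

### A.2 Proof of Theorem 4.1

Let $g_\alpha(v)=(\alpha-v^2)_+$. Then $\|g_\alpha\|_2^2=\frac{16}{15}\alpha^{5/2}$, and
$$\ell^2\sqrt{\frac{L}{2\pi}}\int_0^1\|g_\alpha\|_2\,d\alpha=c_*\ell^{9/4}. \tag{9}$$
Fix a large integer $k$. Put $T_i=\lfloor T^{i/k}\rfloor$ and call $(T_i,T_{i+1}]$ block $i$, for $0\le i<k$.

**Upper bound in terms of $B$.** By (8), the term $KL$ in $w_t$ contributes $o(\ell^{9/4})$ to (2), and we discard it. In block $i$, the remaining weight is at most $\ell g_{(i+1)/k}(z_t/L)$. By Lemma A.2, the block contributes at most
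$$\frac{\ell^2}{k}\sqrt{\frac{BL}{2\pi}}\,\|g_{(i+1)/k}\|_2+o(\ell^{9/4}). \tag{10}$$
Sum over $i$, let $T\to\infty$ and then $k\to\infty$, and apply (9). This argument allows arbitrary forecasts.

**Upper bound in terms of $b$.** Fix $a>b$ and $\epsilon\in(0,1)$, and take $k>2/\epsilon^2$. By compactness, there is $\delta>0$ such that $|h(x)-h(x')|\le\delta$ implies $|f(x)-f(x')|\le a$.

Rounds with $|z_t|\le\epsilon L$ contribute $O(\sqrt\epsilon)\ell^{9/4}$, by Lemma A.2 with $g=\mathbf 1_{[-\epsilon,\epsilon]}$. Block $0$ contributes $O(k^{-9/4})\ell^{9/4}$ by (10).

Now fix a block $i\ge1$. Call one of its rounds *upper* if $t\in\mathcal R$ and $z_t>\epsilon L$. By (3), the utility of an upper round is exceeded by at most
$$n=\lfloor KT_{i+1}T^{-\epsilon^2/2}+KL\rfloor$$
earlier utilities. Our choice of $k$ ensures that $n/T_i\le T^{-c}$ for some $c>0$.

Let $\theta_t$ be the least integer multiple of $\delta$ that is exceeded by at most $n$ of $h(x_1),\dots,h(x_t)$. Within the block, $\theta_t$ is nondecreasing and lies in $[\min h,\max h+\delta]$. The block therefore splits into a bounded number of time intervals on each of which $\theta_t$ equals a constant $\theta$.

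Consider one such interval. Every upper round has $h(x_t)>\theta-\delta$, since more than $n$ utilities exceed $\theta-\delta$. At most $n$ rounds have $h(x_t)>\theta$, and together they contribute at most $n\ell Q^2/T_i=o(1)$. The remaining upper rounds have utilities in $(\theta-\delta,\theta]$, so their means lie in an interval of length $a$.

Apply Lemma A.2 to these rounds with $g=g_{(i+1)/k}\mathbf 1_{\{v>0\}}$, whose norm is $\|g_{(i+1)/k}\|_2/\sqrt2$. The logarithmic lengths of the time intervals add up to $\ell/k+o(1)$. Rounds with $z_t<-\epsilon L$ are treated symmetrically. Together, the two tails obey (10) with $2a$ in place of $B$. Taking $T\to\infty$, $k\to\infty$, $\epsilon\to0$ and $a\downarrow b$, in that order, proves (i).

**Lower bound.** Fix a small $\epsilon<1/k$. In block $i\ge1$, put $\alpha=i/k$. Let $\chi$ be the increasing bijection from $(-\sqrt\alpha,0)\cup(0,\sqrt\alpha)$ onto $M_-\cup M_+$ with
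$$\chi'(v)=\frac{2|M_\pm|\,g_\alpha(v)^2}{\|g_\alpha\|_2^2}\qquad\text{for }\pm v>0.$$
Let $U$ be a convex function with $U'=\chi^{-1}$ on $M_-\cup M_+$ and $U'=0$ between the two intervals. Draw the means independently with density
$$\nu(m)\propto e^{m^2/2-LU(m)}\mathbf 1_{M_-\cup M_+}(m).$$
Block $0$ uses the density of block $1$. When $m_t\in M_\pm$, choose an unused utility in $V_\pm$. The rectangle assumption makes every such choice feasible. Whatever utilities are chosen, the observations are independent.

Consider $t\in(T_iQ^3,T_{i+1}]$. Condition on $m_t=m=\chi(v)$, where $\epsilon\le|v|\le\sqrt{\alpha-\epsilon}$, and put $z=Lv$. Laplace's method gives, uniformly in these $v$,
$$(\nu*\varphi)(z)\sim\nu(m)\varphi(z-m)\sqrt{2\pi\chi'(v)/L}.$$
By (1), earlier blocks add at most $T_iQ^2(\nu*\varphi)(z)$ to $\lambda(z)$. Hence $\lambda(z)\sim t(\nu*\varphi)(z)$. Also $W\ge\ell g_\alpha(v)\ge\epsilon\ell$, so Lemma A.3 applies.

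With probability $1-o(1)$ we can aim at the resulting gap. To see this for $v>0$, note that the expected number of observations above $z-1$ is at most $tT^{-\epsilon^2}e^{O(L)}$. The number of earlier means in $M_+$ is a sum of independent indicators with mean at least $te^{-O(L)}$. By Markov's and Chebyshev's inequalities, the second count exceeds the first with probability $1-o(1)$. The case $v<0$ is symmetric.

The conditional probability of agreement is therefore at least
$$(1-\epsilon-o(1))\frac{\ell g_\alpha(v)}{t\,\nu(m)}\sqrt{\frac{L}{2\pi\chi'(v)}}.$$
Integrate against $\nu(m)\,dm=\nu(m)\chi'(v)\,dv$, and use $\sum 1/t=\ell/k-O(L)$ over the rounds considered. The block contributes at least
$$(1-\epsilon-o(1))\frac{\ell^2}{k}\sqrt{\frac{L}{2\pi}}\int_{\epsilon\le|v|\le\sqrt{\alpha-\epsilon}}g_\alpha(v)\sqrt{\chi'(v)}\,dv.$$
As $\epsilon\to0$, the integral tends to $\|g_\alpha\|_2(\sqrt{|M_-|}+\sqrt{|M_+|})/\sqrt2$. Sum over the blocks, let $k\to\infty$, and apply (9). □

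### A.3 Proof of Theorem 4.2

**Upper bound.** Fix $\epsilon>0$ and a sufficiently large constant $C_0\ge16B$. By (8), rounds $t\le t_*$ contribute $o(\ell^2)$ to (2). Rounds with $|z_t|\le C_0$ have $u_t(z_t)=O(1/t)$ and contribute $O(\ell^2)$.

Consider $t\in\mathcal R$ with $t>t_*$ and $z=z_t>C_0$. We claim that
$$u_t(z)\le(1+\epsilon)u_t(z')\qquad\text{whenever }z\le z'\le\min\{2L,z^2/(8B)\}. \tag{11}$$
Write
$$\frac1{u_t(z')}=\sum_{s\le t}\frac{\varphi(z'-m_s)}{\varphi(z'-m_t)}.$$
Terms with $m_s\le m_t$ are nonincreasing in $z'$, so their sum is at most $1/u_t(z)$. Because the expert is perfect, (3) bounds the number of other terms. By (1), their sum multiplied by $u_t(z)$ is at most
$$Ke^{-z^2/8+Bz+B^2/4}+KLQ^4/t_*.$$
This is at most $\epsilon$ for large $C_0$ and $T$, proving (11).

Define $\zeta_0=C_0$ and $\zeta_{j+1}=\min\{2L,\zeta_j^2/(8B)\}$. Until it reaches $2L$, this sequence satisfies $\zeta_j\ge8B\cdot2^{2^j}$. It therefore reaches $2L$ within $\log_2\log L+O(1)$ steps. By (11), any $z_t\in(\zeta_j,\zeta_{j+1}]$ can be replaced by $\zeta_{j+1}$ in $u_t$, at the cost of a factor $1+\epsilon$. Including the negative tail, we need only $2\log_2\log L+O(1)$ fixed levels.

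For a fixed $\zeta\in I$ and $0\le r\le\ell$, telescoping and (1) give
$$\sum_{e^r<t\le T}u_t(\zeta)\le\log\frac{\sum_{s\le T}\varphi(\zeta-m_s)}{\sum_{s\le e^r}\varphi(\zeta-m_s)}\le\ell-r+O(L).$$
Integrating over $r$, and using $r=0$ for the term $KL$, we obtain
$$\sum_{t=2}^T(\log t+KL)u_t(\zeta)\le\tfrac12\ell^2+O(L^3).$$
Thus $A_T\le(1+\epsilon+o(1))\ell^2\log_2\log L$. Finally, $\log_2\log L=\log_2\log\log T+O(1)$.

**Lower bound.** Put $\rho=\log L$, and let $n$ be the largest integer with $\rho^{2^n}\le\sqrt L$. Then $n\sim\log_2\log L$. Define
$$\Delta=\frac{B}{2n+2},\qquad\zeta_j=\frac\Delta2\rho^{2^j}\quad(0\le j\le n).$$
These satisfy $\zeta_0\to\infty$, $\zeta_n^2\le L$ and $\zeta_{j-1}^2=\Delta\zeta_j/2$.

At each round, independently draw a type in $\{-n,\dots,n\}$. For $j\ge1$, types $j$ and $-j$ each have probability
$$\nu_j=e^{-\zeta_{j-1}^2}=e^{-\Delta\zeta_j/2}.$$
Type $0$ has the remaining probability. A round of type $j$ chooses an unused mean in $(j\Delta,j\Delta+T^{-3})$. Since utilities are ordered as the means are, this choice allows aiming.

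For the analysis, let a round of type $j$ produce an observation from $\mathcal N(j\Delta,1)$ instead. This changes the law of the whole history by at most $T^{-2}$ in total variation, and $\mathbb EN_T$ by at most $1/T$. The observations are now i.i.d., with a density $q$.

Fix $1\le j\le n$. The estimates below are uniform in $j$. Types below $j$ contribute at most $e^{-\Delta\zeta_j+B^2/8}=o(\nu_j)$ to the ratio $q(\zeta_j)/\varphi(\zeta_j-j\Delta)$. Types above $j$ have total probability at most $2e^{-\zeta_j^2}$, so by (1) they also contribute $o(\nu_j)$. Hence
$$q(\zeta_j)\sim\nu_j\varphi(\zeta_j-j\Delta). \tag{12}$$

Fix $\epsilon\in(0,1/2)$. In a round $t\ge T^{2\epsilon}$ of type $j$, apply Lemma A.3 at $z=\zeta_j$, where $W\sim\log t$. By Chebyshev's and Markov's inequalities, the following hold with probability $1-o(1)$:

- The number of earlier observations above any point of the window is $te^{-\zeta_j^2/2+O(\zeta_j)}$.
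- At most $te^{-\zeta_j^2+\zeta_j}$ earlier rounds have type greater than $j$.
- At least $\frac12te^{-\Delta\zeta_j/2}$ earlier rounds have type $j$.

The first count lies between the other two, so we can aim at the gap. By (12), the probability of drawing type $j$ and then agreeing is at least $(1-\epsilon-o(1))(\log t)/t$. The same holds for type $-j$. Summing over the $2n$ nonzero types and over $t$ gives
$$A_T\ge(1-\epsilon-o(1))(1-4\epsilon^2)\,n\ell^2.$$
Letting $\epsilon\to0$ completes the proof. □

### A.4 Proof of Theorem 4.3

**Upper bound.** By (8), only rounds $t>t_*$ matter in (2). Call a round *poor* if $m_t<B/2-L^{-2}$, and let $D_t$ count poor rounds up to $t$. The regret assumption gives $\mathbb ED_t=O(L^2t^{1-\gamma})$.

The Gaussian densities of two rounds that are not poor have ratio $1+O(1/L)$ on $I$. Thus, if $t$ is not poor and $D_t\le t/L$, then $u_t(z_t)\le(1+O(1/L))/t$. These rounds contribute at most $(\frac12+o(1))\ell^2$.

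Every other round contributes at most $L^2Q^2/t$. Markov's inequality for $D_t$ and summation over dyadic time intervals give
$$\mathbb E\sum_{t_*<t\le T}\frac{\mathbf 1\{t\text{ is poor}\}+\mathbf 1\{D_t>t/L\}}{t}=O(L^3t_*^{-\gamma}).$$
Their expected contribution is therefore $O(L^5Q^2t_*^{-\gamma})=o(1)$.

**Lower bound.** Choose a convex relative neighborhood of the given maximizer on which $f\ge B/2-T^{-3}$. Its image under $h$ contains an open interval $V$. Query only in this neighborhood, using distinct utilities in $V$. The total regret is at most $T^{-2}$, and every gap can be aimed at.

As in Appendix A.3, replacing the observations by i.i.d. $\mathcal N(B/2,1)$ variables changes $\mathbb EN_T$ by at most $1/T$. Lemma A.3 with $z=B/2$ then gives agreement probability at least $(1-\epsilon-o(1))(\log t)/t$ for $t\ge T^{2\epsilon}$. Summing over $t$ and letting $\epsilon\to0$ yields $(\frac12-o(1))\ell^2$. □
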